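\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hj}{\hat{\jmath}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\MinMax}{MinMax}

\title{A Short Analysis of Structured Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed confidence best arm identification when the payoffs are known functions of the means of noisy micro-observables, with minimax game search as the leading example.
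The main theorem of Huang, Ajallooeian, Szepesv\'ari and M\"uller (2017) bounds the stopping time of their algorithm LUCB-micro.
We prove it, with the same constants, without case analysis.
Until the algorithm stops, the two confidence intervals that it compares overlap, so their union is an interval, and this interval covers the gap between the two best payoffs.
One count then gives both the general bound and a slight strengthening of its refinement for games.
We also shorten the accompanying lower bound analysis, reducing the characterization of minimal departures to a single choice of threshold.
Two examples show where the original statements need care, concerning initialization and ties.
\end{abstract}

\section{Introduction}
A player looking for the best move in a game with noisy terminal evaluations has to compare moves, but can only sample terminal states.
\citet{huang2017} abstract this situation as \emph{structured best arm identification}.
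Each arm's payoff is a known function of several unknown means, and the learner measures these means one at a time until it can name the best arm at a prescribed risk.
Their main theorem is an instance-dependent bound on the stopping time of an algorithm called LUCB-micro.

That algorithm descends from LUCB, which \citet{kalyanakrishnan2012} designed for ordinary bandits.
Their analysis places a threshold $c$ between the two best payoffs and charges each round to an arm whose confidence interval contains $c$; see also \citet{kk2013}.
\citet{gkk2016} carried this plan to games of depth two.
Arbitrary depth was reached by \citet{huang2017} and, independently, by \citet{kk2017}, who analyze two related algorithms using a hardness measure built from gaps between consecutive nodes.
More recent papers treat other versions of the problem: thresholding \citep{nameki2026}, a fixed budget \citep{li2026}, and evaluations of two fidelities \citep{chen2026}.
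We know of no later simplification of the LUCB-micro bound.

Our aim is to prove this bound with as little work as possible.
The original proof finds an interval containing $c$ by listing four ways in which two intervals can miss $c$ and refuting each.
It then bounds the stopping time through a chain of indicator sums, once for general reward maps and again for games.
We replace the case analysis by connectedness.
While the algorithm runs, the leader's lower confidence bound belongs to the intervals of both the leader and the contender, so their union is an interval.
This union contains the largest upper confidence bound, which is above $c$, and the payoff of a suboptimal arm, which is below $c$.
Hence it contains $c$.
We replace the two chains of sums by one inequality for each micro-observable, read off at the last round charged to it.

The main theorem is in Section~\ref{sec:ub}, and its whole proof is Appendix~\ref{app:ub}.
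Section~\ref{sec:games} gives the refinement for games.
For completeness, Sections~\ref{sec:lb} and~\ref{sec:lbgames} treat the lower bounds of \citet{huang2017}; the upper bounds do not depend on them.
The saving in length is greatest in Section~\ref{sec:lbgames}, where one explicit threshold replaces several pages of inductions and perturbation arguments.

The model, the algorithms and the notion of a proof set are those of \citet{huang2017}.
The nesting of intervals along the sampled path appears both there and in \citet{kk2017}.
Looking at the last sample of an arm is a standard device, which the latter paper also uses.
What we add is the connectedness argument, the organization that lets one count serve both upper bounds, and the threshold argument of Section~\ref{sec:lbgames}.
No lemma from these papers is assumed in our proofs.
Comments on the statements of \citet{huang2017} refer to their arXiv version.

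\subsection{Notation}
Let $\N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$.
We write $\wedge$ for minimum and $\vee$ for maximum.
On vectors these operations, like $\le$ and $|\cdot|$, act coordinatewise, and $x(i)$ means $x_i$.
For $\varphi:\R\to\R$, the vector $\varphi(x)$ has coordinates $\varphi(x_i)$.
For a finite nonempty $X\subset\R$, put $\Span X=\max X-\min X$.
The closure of a set $E$ is $\overline{E}$.

\section{Problem setup}
An instance consists of a known \emph{reward map} $f=(f_1,\dots,f_K):\R^L\to\R^K$, with $K\ge2$, and unknown distributions $P_1,\dots,P_L$ on $\R$ with mean vector $\mu$.
Arm $j$ has payoff $f_j(\mu)$, and every instance is required to have a unique best arm.
For the instance under study we number the arms so that $f_1(\mu)>f_2(\mu)\ge\dots\ge f_K(\mu)$.

A learner repeatedly selects a \emph{micro-observable} $i\in[L]$ and receives a fresh sample from $P_i$.
After a random number $N$ of observations it stops and names an arm $\hj$.
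Given $\delta\in(0,1)$, it is \emph{admissible} for a class of instances if, on each of them, it stops almost surely and errs with probability at most $\delta$.

\paragraph{Minimax games}
A game is a finite tree of move histories whose histories of length one are the arms $j\in[K]$.
Each maximal history $h$ ends in a terminal state $\tau(h)\in[L]$.
The map $\tau$ is onto but need not be injective, so transpositions are allowed.
Every other nonempty history is labelled maximizing or minimizing.
For $x\in\R^L$, put $V(h,x)=x_{\tau(h)}$ if $h$ is maximal.
Otherwise let $V(h,x)$ be the maximum or minimum, according to the label, of $V(h',x)$ over the immediate successors $h'$ of $h$.
The reward map is $f_j(x)=V(j,x)$.

Finite maxima and minima are monotone and commute with every nondecreasing $\varphi:\R\to\R$.
Both properties survive composition, so
\begin{equation}\label{eq:lattice}
x\le y\ \Longrightarrow\ V(h,x)\le V(h,y),
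\qquad\qquad
V(h,\varphi(x))=\varphi(V(h,x)).
\end{equation}

\section{Lower bound: Arbitrary reward maps}\label{sec:lb}
In this section and the next, admissibility refers to all instances with the given $f$ and with Gaussian distributions of variance one.
Let
\[
A_\mu=\{d\in\R^L:\ \text{the best arm under $\mu+d$ is unique and is not arm $1$}\},
\]
and for $E\subset\R^L$ define
\[
n^*(E)=\inf\Bigl\{\sum_i n_i:\ n\in[0,\infty)^L,\ \ \sum_i n_id_i^2\ge2\log\tfrac1{4\delta}\ \text{ for all }d\in E\Bigr\}.
\]

\begin{theorem}[Lower bound]\label{thm:lb}
Every admissible learner satisfies $\E_\mu[N]\ge n^*(\overline{A_\mu})$.
\end{theorem}

This is the usual change of measure \citep{kcg2016,gk2016}.
In Appendix~\ref{app:lb} we carry it out with one use of Jensen's inequality, which is the easy half of the Donsker--Varadhan formula.

\begin{remark}[Ties]\label{rem:ties}
\citet{huang2017} state the bound with the set of \emph{significant departures}
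\[
D_\mu=\{d\in\R^L:\ f_1(\mu+d)\le\max_{j>1}f_j(\mu+d)\}
\]
in place of $\overline{A_\mu}$.
The statements agree when the two sets do, but the version with $D_\mu$ is false in general.
Consider the game $f(x)=(x_1\vee x_2,\,x_1\wedge x_2)$, with $\mu=(\varepsilon,0)$, $\varepsilon>0$ and $\delta<1/4$.
Naming arm $1$ after one observation is admissible.
However, $(-\varepsilon/2,\varepsilon/2)\in D_\mu$, so $n^*(D_\mu)\ge8\varepsilon^{-2}\log\frac1{4\delta}$, which is arbitrarily large.
\end{remark}

\section{Lower bound: Minimax games}\label{sec:lbgames}
For a game, the program defining $n^*(D_\mu)$ can be restricted to departures that move some terminal values to a common level.

\begin{definition}[Proof sets]
Call $Q\subset[L]$ an \emph{upper proof set} for arm $j$ if $f_j(x)\le\alpha$ whenever $\alpha\in\R$ and $x\in\R^L$ equals $\alpha$ throughout $Q$.
\emph{Lower proof sets} are defined in the same way with $f_j(x)\ge\alpha$.
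\end{definition}

The second property in \eqref{eq:lattice}, familiar from the zero--one principle for sorting networks \citep[Section~5.3.4]{knuth1973}, provides proof sets directly.

\begin{lemma}\label{lem:level}
If $f_j(y)\le\theta$, then $\{i:y_i\le\theta\}$ is an upper proof set for $j$.
If $f_j(y)\ge\theta$, then $\{i:y_i\ge\theta\}$ is a lower proof set for $j$.
\end{lemma}

Take an arm $j>1$, a level $\theta\in[f_j(\mu),f_1(\mu)]$, an upper proof set $Q$ for arm $1$ and a lower proof set $Q'$ for arm $j$.
Define $x\in\R^L$ by
\begin{equation}\label{eq:x}
x_i=\begin{cases}
\mu_i\wedge\theta,& i\in Q\setminus Q',\\
\mu_i\vee\theta,& i\in Q'\setminus Q,\\
\theta,& i\in Q\cap Q',\\
\mu_i,&\text{otherwise}.
\end{cases}
\end{equation}
Let $S$ be the set of all differences $x-\mu$ obtained in this way.
Call $d\in D_\mu$ \emph{minimal} if every $d'\in D_\mu$ with $|d'|\le|d|$ has $|d'|=|d|$.

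\begin{proposition}[Minimal departures]\label{prop:min}
We have $S\subset D_\mu$.
For every $d\in D_\mu$ there is an $s\in S$ such that each $s_i$ lies between $0$ and $d_i$.
In particular, $S$ contains every minimal element of $D_\mu$.
\end{proposition}

\begin{corollary}\label{cor:lb}
In every game, $n^*(D_\mu)=n^*(S)$.
If no terminal state can be reached from two different arms, then every admissible learner satisfies $\E_\mu[N]\ge n^*(S)$.
\end{corollary}

Remark~\ref{rem:ties} shows that the second assertion needs some hypothesis on the game.

\section{Upper bound}\label{sec:ub}
We now turn to the main theorem, under the regularity condition of \citet{huang2017}.

\begin{assumption}[Regularity]\label{ass:reg}
Whenever $u\le v$ in $\R^L$ and $j\in[K]$,
(i) $f_j(u)\le f_j(v)$, and
(ii) the set $D(j,u,v)=\{i\in[L]:[f_j(u),f_j(v)]\subset[u_i,v_i]\}$ is nonempty.
\end{assumption}

Taking $u=v=\mu$ in (ii) shows that each payoff is a coordinate of $\mu$, so $L\ge2$.
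For $n\ge1$ let
\[
\beta(n)=\log\frac{2L}{\delta}+3\log\log\frac{2L}{\delta}+\frac32\log\log(en),
\]
which is $\beta(n,\delta/(2L))$ in the original notation.

Every micro-observable is observed once before round $1$ (see Remark~\ref{rem:init}).
Let $N_t(i)$ and $\hat\mu_t(i)$ be the number and the average of the observations of $i$ made before round $t$.
Let $[u_t(i),v_t(i)]$ be the intersection, over $s\le t$, of the intervals with center $\hat\mu_s(i)$ and radius $\sqrt{2\beta(N_s(i))/N_s(i)}$.
Since $n\beta'(n)\le3/2<\beta(n)$, the ratio $\beta(n)/n$ is decreasing.
Thus, as long as the intersection is nonempty,
\begin{equation}\label{eq:width}
\bigl(v_t(i)-u_t(i)\bigr)^2\le\frac{8\beta(n)}{n}\qquad\text{for }1\le n\le N_t(i).
\end{equation}
LUCB-micro is shown as Algorithm~\ref{alg:lucb}; we set $T=\infty$ if it never stops.\footnote{The original pseudocode applies the test to $B_t,C_t$ after the two observations of round $t$.
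Observations only shrink the intervals, so on the event $\xi$ that version continues only in rounds where our test fails.
The proofs apply to it unchanged.
If an interval becomes empty, which cannot happen on $\xi$, the algorithm may stop with any answer.}

\begin{algorithm}[ht]
\caption{LUCB-micro \citep{huang2017}}\label{alg:lucb}
\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Pick a leader $B_t\in\argmax_j f_j(u_t)$ and a contender $C_t\in\argmax_{j\ne B_t}f_j(v_t)$
\IF{$f_{B_t}(u_t)\ge f_{C_t}(v_t)$}
\STATE Set $T=t$ and return $\hj=B_t$
\ENDIF
\STATE Observe any $I_t\in D(B_t,u_t,v_t)$ and any $J_t\in D(C_t,u_t,v_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\xi$ be the event that $u_t\le\mu\le v_t$ in every round.
The function $\beta$ is chosen so that $\xi$ has probability at least $1-\delta$ when the $P_i$ are $1$-subgaussian and $\delta\le0.1$; this comes from Theorem~8 of \citet{kcg2016} and a union bound.
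We never use this fact, because the theorem, here as in the original, is a deterministic statement about runs in $\xi$.

Put
\[
c=\frac{f_1(\mu)+f_2(\mu)}2,\qquad
\Delta=f_1(\mu)-f_2(\mu),\qquad
t^*(H)=\min\{t\in\N:\ 1+8H\beta(t)\le t\}.
\]
Every payoff is at distance at least $\Delta/2$ from $c$.
On $\xi$, monotonicity puts $f_j(\mu)$ in the interval $R_t(j)=[f_j(u_t),f_j(v_t)]$.
The theorem follows from two lemmas.

\begin{lemma}[Covering]\label{lem:cover}
On $\xi$, we have $c\in R_t(B_t)\cup R_t(C_t)$ for every $t<T$.
\end{lemma}

\begin{lemma}[Counting]\label{lem:count}
Let $w_1,\dots,w_L>0$.
Suppose that every round $t<T$ observes some $i$ with $v_t(i)-u_t(i)\ge w_i$.
Then $T\le t^*\bigl(\sum_iw_i^{-2}\bigr)$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{ass:reg} hold and let
\[
H(\mu)=\sum_{i\in[L]}\left(\frac1{(c-\mu_i)^2}\wedge\frac1{(\Delta/2)^2}\right).
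\]
On $\xi$, LUCB-micro stops in a round $T\le t^*(H(\mu))$ and returns the best arm.
\end{theorem}

\begin{remark}[Initialization]\label{rem:init}
\citet{huang2017} do not list the initial observations, although $f(u_t)$ and $f(v_t)$ are defined only for finite endpoints.
If $f$ extends to infinite arguments and still satisfies Assumption~\ref{ass:reg}, as it does for games, one can start from infinite intervals instead.
Our proof then gives $T\le t^*+L$, both here and in Theorem~\ref{thm:games} (see Appendix~\ref{app:ub}).

Under that reading an extra term of order $L$ is necessary.
Let $f$ be the identity and $\mu=(M,0,\dots,0)$.
Then $H(\mu)=4L/M^2$, so $t^*(H(\mu))=2$ for large $M$.
Yet the test fails while any arm is unobserved, which forces $T\ge L/2$.
\end{remark}

\section{Finding the best move in a minimax game}\label{sec:games}
Games satisfy Assumption~\ref{ass:reg}(i) by \eqref{eq:lattice}.
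For (ii), fix $u\le v$ and descend from arm $j$ as follows.
At a maximizing history move to a successor with the largest $V(\cdot,v)$, and at a minimizing history move to one with the smallest $V(\cdot,u)$.
Write $\MinMax(j,u,v)$ for the maximal history reached.
We write $g\preceq h$ when $g$ is a nonempty prefix of $h$, possibly $h$ itself.

\begin{lemma}\label{lem:nest}
Let $h=\MinMax(j,u,v)$ and $i=\tau(h)$.
Then $[V(g,u),V(g,v)]\subset[u_i,v_i]$ for all $g\preceq h$.
In particular, $i\in D(j,u,v)$.
\end{lemma}

\textsc{LUCBMinMax} is LUCB-micro with the choices $I_t=\tau(\MinMax(B_t,u_t,v_t))$ and $J_t=\tau(\MinMax(C_t,u_t,v_t))$.

\begin{theorem}[Upper bound for games]\label{thm:games}
For $i\in[L]$ let
\[
w_i=\min_{h:\,\tau(h)=i}\ \Span\bigl(\{c\}\cup\{V(g,\mu):g\preceq h\}\bigr).
\]
On $\xi$, \textsc{LUCBMinMax} stops in a round $T\le t^*\bigl(\sum_iw_i^{-2}\bigr)$ and returns the best arm.
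\end{theorem}

\begin{remark}
Each set in the definition of $w_i$ contains $c$, $\mu_i$ and the payoff of an arm, so $w_i\ge|c-\mu_i|\vee(\Delta/2)$.
When a single history ends in $i$, the hardness measure for games of \citet{huang2017} has exactly the term $w_i^{-2}$.
When several do, their term is $(|c-\mu_i|\vee(\Delta/2))^{-2}\ge w_i^{-2}$.
As $t^*$ is nondecreasing, Theorem~\ref{thm:games} implies their refined bound, and it also uses the path values at transpositions.
\end{remark}

\section{Discussion and conclusions}
\paragraph{Does the choice of leader matter?}
The rule for $B_t$ is used only to show that two intervals meet.
Suppose instead that $B_t$ maximizes $f_j(x)$ for some $x$ with $u_t\le x\le v_t$.
Then $f_{C_t}(u_t)\le f_{C_t}(x)\le f_{B_t}(x)\le f_{B_t}(v_t)$, and a failed test gives $f_{B_t}(u_t)<f_{C_t}(v_t)$.
The intervals still meet, so both upper bounds hold unchanged.
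Moreover, the proofs need only \eqref{eq:width} and $u_t\le\mu\le v_t$ from the confidence intervals.
One may therefore omit the running intersection and take $x=\hat\mu_t$, the leader rule of LUCB.
\citet{huang2017} expected this rule to perform comparably, and it obeys the same bounds.

\paragraph{What is left open}
The upper bounds sum over all terminal states, while each constraint in the lower bound involves only two proof sets.
Our arguments do not narrow the resulting gap.

\appendix

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume $\E_\mu[N]<\infty$.
Let $n_i$ be the expected number of observations of $i$ under $\mu$, so that $\sum_in_i=\E_\mu[N]$.
Fix $d\in A_\mu$.
If the $s$th observation is $Y_s$ and comes from $i_s$, the log-likelihood ratio of $\mu$ against $\mu+d$ is
\[
\Lambda=\sum_{s=1}^N\Bigl(\tfrac12d_{i_s}^2-d_{i_s}(Y_s-\mu_{i_s})\Bigr).
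\]
The noise terms are martingale differences of bounded conditional variance, so optional stopping gives $\E_\mu[\Lambda]=\frac12\sum_in_id_i^2$.
Let $G=1/\delta$ if $\hj=1$, and $G=1$ otherwise.
Admissibility at both instances and Jensen's inequality give
\[
(1-\delta)\log\tfrac1\delta-\E_\mu[\Lambda]
\le\E_\mu\bigl[\log(Ge^{-\Lambda})\bigr]
\le\log\E_\mu\bigl[Ge^{-\Lambda}\bigr]
=\log\E_{\mu+d}[G]\le\log2.
\]
Since $\delta\log\frac1\delta\le1/e<\log2$, we obtain $\sum_in_id_i^2\ge2\log\frac1{4\delta}$.
By continuity in $d$, this holds on all of $\overline{A_\mu}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lbgames}}
\begin{proof}[Proof of Lemma~\ref{lem:level}]
Suppose that $f_j(y)\le\theta$ and that $x$ equals $\alpha$ on $\{i:y_i\le\theta\}$.
Let $\varphi$ equal $\alpha$ on $(-\infty,\theta]$ and $\alpha\vee\max_ix_i$ on $(\theta,\infty)$.
Then $x\le\varphi(y)$, so \eqref{eq:lattice} gives $f_j(x)\le\varphi(f_j(y))=\alpha$.
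The second claim is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
The vector $x$ in \eqref{eq:x} is at most $\theta$ on $Q$ and at least $\theta$ on $Q'$.
By monotonicity and the definition of proof sets, $f_1(x)\le\theta\le f_j(x)$.
Hence $S\subset D_\mu$.

Now let $d\in D_\mu$ and $\nu=\mu+d$, and choose $j>1$ with $f_1(\nu)\le f_j(\nu)$.
Set
\[
u=\mu\wedge\nu,\qquad v=\mu\vee\nu,\qquad\theta=f_1(u)\vee f_j(\mu).
\]
Both $f_1(u)$ and $f_j(\mu)$ are at most $f_1(\mu)$, so $\theta\in[f_j(\mu),f_1(\mu)]$.
Also $f_1(u)\le f_1(\nu)\le f_j(\nu)\le f_j(v)$ and $f_j(\mu)\le f_j(v)$, so $f_1(u)\le\theta\le f_j(v)$.
By Lemma~\ref{lem:level} we may use $Q=\{i:u_i\le\theta\}$ and $Q'=\{i:v_i\ge\theta\}$ in \eqref{eq:x}.
On $Q\cap Q'$ we get $x_i=\theta\in[u_i,v_i]$.
Elsewhere $x_i=\mu_i$, because $\mu_i<\theta$ off $Q'$ and $\mu_i>\theta$ off $Q$.
Thus $s=x-\mu\in S$ has each $s_i$ between $0$ and $d_i$.
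If $d$ is minimal, this forces $s=d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
By Proposition~\ref{prop:min}, the programs defining $n^*(D_\mu)$ and $n^*(S)$ have the same feasible set.
Suppose that different arms share no terminal state, and let $d\in D_\mu$.
Some arm $j>1$ is optimal under $\mu+d$.
Adding $\varepsilon>0$ to all terminal values reachable from $j$ raises its payoff by $\varepsilon$ and changes no other payoff.
Hence $D_\mu\subset\overline{A_\mu}$, and Theorem~\ref{thm:lb} applies.
\end{proof}

\section{Proofs for Section~\ref{sec:ub}}\label{app:ub}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The choice of $B_t$ and the failed test give $f_{C_t}(u_t)\le f_{B_t}(u_t)<f_{C_t}(v_t)$.
So $R_t(B_t)$ and $R_t(C_t)$ share the point $f_{B_t}(u_t)$, and their union is an interval.
By the choice of $C_t$, this interval contains $\max_jf_j(v_t)\ge f_1(\mu)>c$.
It also contains the payoffs of two different arms, at least one of which is below $c$.
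Hence it contains $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $t<T$, and charge each of the rounds $1,\dots,t$ to an index supplied by the hypothesis.
Suppose that $i$ is charged $n\ge1$ times.
Counting its initial observation, it has been observed at least $n$ times before its last charge, so \eqref{eq:width} gives
\[
n\le8\beta(n)\,w_i^{-2}\le8\beta(t)\,w_i^{-2}.
\]
Summing over $i$ yields $t\le8H\beta(t)$ with $H=\sum_iw_i^{-2}$.
This fails for $t=t^*(H)$, so $T\le t^*(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t<T$.
By Lemma~\ref{lem:cover}, $c\in R_t(j)$ for some $j\in\{B_t,C_t\}$.
The micro-observable $i$ chosen for $j$ has $[u_t(i),v_t(i)]\supset R_t(j)$, so its interval contains $c$, $f_j(\mu)$ and $\mu_i$.
Its length is therefore at least $w_i=|c-\mu_i|\vee(\Delta/2)$, and Lemma~\ref{lem:count} gives $T\le t^*(H(\mu))$.
On stopping, $f_{B_T}(\mu)\ge f_{B_T}(u_T)\ge f_{C_T}(v_T)\ge f_k(\mu)$ for all $k\ne B_T$, so $B_T=1$.
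\end{proof}

For the variant without initial observations in Remark~\ref{rem:init}, only the count changes.
If $t+L<T$, charge the first $t+L$ rounds, discard the first charge to each index, and keep $t$ of the remaining charges.
The discarded round supplies the initial observation, so again $t\le8H\beta(t)$.
Hence $T\le t^*(H)+L$.

\section{Proofs for Section~\ref{sec:games}}
\begin{proof}[Proof of Lemma~\ref{lem:nest}]
A step of the descent from a maximizing history preserves $V(\cdot,v)$ and cannot increase $V(\cdot,u)$.
A step from a minimizing history preserves $V(\cdot,u)$ and cannot decrease $V(\cdot,v)$.
So each interval along the path is contained in the next, and the last one is $[u_i,v_i]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
For $t<T$, use Lemma~\ref{lem:cover} to choose $j\in\{B_t,C_t\}$ with $c\in R_t(j)$.
Let $h=\MinMax(j,u_t,v_t)$, so that $i=\tau(h)$ is observed in round $t$.
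By Lemma~\ref{lem:nest} and monotonicity, $[u_t(i),v_t(i)]$ contains $c$ and $V(g,\mu)$ for every $g\preceq h$.
Its length is thus at least $w_i$, and Lemma~\ref{lem:count} applies.
Correctness is part of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
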